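# Stochastic Zeroth-Order Optimization with Unbounded Hessian: Minimax Sample Complexity at Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Wang, Huang, Lei and Lee (2024) showed that strongly convex functions with Lipschitz Hessian can be optimized from noisy values at the minimax rate without any upper bound on the Hessian. We determine how far this result extends. Let the objective be smooth of order $k$ on $\mathbb R^d$, and let $m$ be the largest even integer below $k$. We prove that the minimax simple regret is infinite with fewer than $\binom{d+m}{m}$ evaluations, even without noise. We also prove that the optimal rate for bounded Hessians is attained once the budget exceeds a constant multiple of $d^m$. Removing the Hessian bound therefore adds $\Theta(d^m)$ to the sample complexity. The lower bound rests on a theorem that locating the minimizer of a convex polynomial exactly requires learning all of its nonconstant coefficients. For every even $k\ge6$, the upper bound improves the best known budget by a factor of $d$.

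## 1 Introduction

In stochastic zeroth-order optimization, a learner observes noisy values of an unknown function at $T$ adaptively chosen points and then recommends a point. Its simple regret is the expected suboptimality of that recommendation. We study strongly convex objectives that are smooth of integer order $k\ge3$, meaning that the derivative of order $k-1$ is Lipschitz. The known results fall into two groups.

1. **Bounded Hessian.** If the gradient is also Lipschitz, accuracy $\varepsilon$ takes $\Theta(d^\alpha\varepsilon^{-k/(k-1)})$ evaluations. The exponent $\alpha\in[3/2,2]$ depends on $k$ and on the norm used for smoothness (Polyak and Tsybakov, 1990; Akhavan et al., 2024; Loginov et al., 2026; Zhang et al., 2026).
2. **Unbounded Hessian.** For $k=3$, Yu et al. (2024) removed the Lipschitz gradient condition and kept the optimal rate as $T\to\infty$. Loginov et al. (2026, Theorem 3) extended this to every order. They require $T\gtrsim d^2$ for $k\le4$ and $T\gtrsim d^{k-1}$ for $k\ge5$.

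A budget of order $d^{k-1}$ pays for an entire Taylor polynomial. One might expect to avoid this expense, since a minimizer has only $d$ coordinates and cutting-plane methods use about $d^2$ values per digit of accuracy. We show that it cannot be avoided for odd $k$, and that exactly one factor of $d$ can be saved for even $k$. The minimax sample complexity is

$$\Theta\big(d^{m}+d^\alpha\varepsilon^{-k/(k-1)}\big),\qquad m=2\lceil k/2\rceil-2 .$$

| Order | Lower bound (this paper) | Upper bound (Loginov et al.) | Upper bound (this paper) |
|---|---|---|---|
| $k=5,7,9,\dots$ | $\binom{d+k-1}{k-1}$ | $O(d^{k-1})$ | $O(d^{k-1})$ |
| $k=6,8,10,\dots$ | $\binom{d+k-2}{k-2}$ | $O(d^{k-1})$ | $O(d^{k-2})$ |

*Table 1: The number of evaluations from which the optimal rate holds without a Hessian bound.*

**Summary of technical contributions.** First, we study the minimizers that remain possible after each measurement of a convex polynomial. They form nested manifolds, and these can shrink to a point only when the polynomial is determined up to a constant. Second, we give a bootstrapping stage that never measures the derivative of order $m+1$. It minimizes over growing subspaces on which the sublevel sets are narrow. Convexity makes the derivative of order $m$ nearly constant along these subspaces, so each new dimension costs only $O(d^{m-1})$ evaluations.

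**Additional related works on lower bounds.** The closest antecedent of our lower bound that we know is due to Rabin (1972), who showed that solving a linear system through scalar products takes about $d^2/2$ queries. Our result for $m=2$ is of the same kind; the new difficulty lies in $m\ge4$. The exact-value lower bounds of Wu et al. (2026) and Dorn et al. (2026) concern bounded Hessians, where $\widetilde O(d^2)$ values per digit suffice (Protasov, 1996). Hong, Lee and Yu (2026) refine the asymptotic rate for $k=3$ in terms of the Hessian spectrum.

**Related works on the algorithmic tools.** We follow Yu et al. (2024) in separating a bootstrapping stage from a final stage. Convexifying a Taylor polynomial, and controlling an odd derivative by its even neighbours, are ideas of Nesterov (2021a,b). The latter is an inequality of the type of Glaeser (1963). Our rounding routine adapts the barycentric spanners of Awerbuch and Kleinberg (2008). The final stage adapts accelerated stochastic approximation (Xiao, 2010; Ghadimi and Lan, 2012).

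**Notations.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B_R$ for the centered ball of radius $R$, and $\Pi_U$ for the orthogonal projection onto $U$. The expression $D^lF(x)[v^l]$ is the $l$-th derivative of $F$ at $x$ along $v$.

## 2 Problem Formulation

Let $\mathcal F_k(\rho,M,R)$ be the set of functions $f\in C^{k-1}(\mathbb R^d)$ satisfying the following conditions.

- **(A1)** $\|D^{k-1}f(x)-D^{k-1}f(x')\|\le\rho|x-x'|$ for all $x,x'$.
- **(A2)** $\nabla^2f(x)\succeq MI$ for all $x$.
- **(A3)** The minimizer $x^*$ lies in $\mathbb B_R$.

The norm in (A1) is either the Frobenius norm or the operator norm. The class of Yu et al. is the Frobenius case with $k=3$. With $m$ the largest even integer below $k$, put

$$\tau=\begin{cases}m/2&\text{(Frobenius norm)},\\0&\text{(operator norm)},\end{cases}\qquad \alpha=2-\frac{\tau}{k-1}.$$

An algorithm, possibly randomized, chooses $x_t\in\mathbb R^d$ and observes $f(x_t)+w_t$ for $t=1,\dots,T$. It then outputs $\hat x$. Given the past and $x_t$, the noise has mean zero, variance at most one, and tails $\mathbb P(|w_t|>s)\le2e^{-s^2/2}$. Writing $f^*=f(x^*)$, the minimax simple regret is

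$$\mathfrak R_k(T)=\inf_{\mathcal A}\ \sup\ \mathbb E[f(\hat x)-f^*],$$

where the supremum is over $f\in\mathcal F_k(\rho,M,R)$ and all such noises.

Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$ depend only on $k,\rho,M,R$. We count evaluations and place no limit on computation.

## 3 Main Results

**Theorem 3.1.** Let $k\ge5$ and $d\ge2$. For all $T\ge Cd^m$,
$$\mathfrak R_k(T)\le C\,(d^\alpha/T)^{(k-1)/k}.$$

**Theorem 3.2.** Let $k\ge3$ and $d\ge1$. If $T<\binom{d+m}{m}$, then $\mathfrak R_k(T)=\infty$. This holds for every fixed i.i.d. noise law, including zero noise. For odd $k$ the threshold is exact: the regret is finite at $T=\binom{d+m}m$.

Theorem 3.2 follows from a statement about arbitrary linear measurements, which include values and partial derivatives of every order.

**Theorem 3.3.** Let $m\ge2$ be even. Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $m$ with zero constant term. There are a number $\gamma=\gamma(d,m,R)>0$ and a distribution on $1$-strongly convex members of $\mathcal P$, with minimizers in $\mathbb B_R$, such that the following holds. Every randomized algorithm making fewer than $\dim\mathcal P$ exact, adaptive linear measurements satisfies
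$$\mathbb E\min\{1,|\hat x-x^*|^2\}\ge\gamma .$$

Loginov et al. (2026) prove that $\mathfrak R_k(T)\ge c\min\{1,(d^\alpha/T)^{(k-1)/k}\}$ for all $T$ (their Theorem 1(b)). They also prove the conclusion of Theorem 3.1 for $k=3,4$ (their Theorem 3(a)). Together these results give the following.

**Corollary 3.4.** For all $k\ge3$, $d\ge2$ and $0<\varepsilon\le c$, the least $T$ with $\mathfrak R_k(T)\le\varepsilon$ is $\Theta(d^m+d^\alpha\varepsilon^{-k/(k-1)})$.

## 4 Proof of Theorem 3.1

The algorithm has three stages. Bootstrapping reaches a suboptimality that may be very large but is independent of the size of the Hessian. A cutting-plane stage reduces it to $O(d\sqrt{\log T})$. An accelerated stage then attains the optimal rate.

Throughout this section, $m\ge4$, $q=m+2$ and $Z=1+\max_{t\le T}|w_t|$.

### 4.1 Key Techniques

Let $P$ be the Taylor polynomial of $f$ at the origin, of degree $k-1\le m+1$, and define
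$$F(x)=P(x)+\rho(|x|^2+|x|^q).$$
Either version of (A1) gives $\|D^l(f-P)(x)\|_{\rm op}\le\rho|x|^{k-l}$ for $l\le2$. Hence
$$\nabla^2F\succeq\nabla^2f,\qquad 0\le F-f\le C(1+|x|)^q,\qquad|\nabla F-\nabla f|\le C(1+|x|)^q .$$
Thus $F$ is an $M$-strongly convex polynomial with $|\nabla F(x^*)|\le C$, and its minimizer $z$ satisfies $|z|\le C$. Its suboptimality $G(x)=F(x)-F(z)$ obeys
$$f(x)-f^*-C\le G(x)\le f(x)-f^*+C(1+|x|)^q.\tag{1}$$

An observation at $x$ is a value of $F$ with error at most $CZ(1+|x|)^q$. By interpolation on lines and polarization, $O(1)$ evaluations *measure* $D^lF(x)[e_1,\dots,e_l]$, for unit vectors $e_i$, with an error of the same order. A gradient costs $O(d)$ evaluations and has Euclidean error at most $C\sqrt d\,Z(1+|x|)^q$.

We describe the local geometry by the even convex function
$$S_x(v)=F(x+v)+F(x-v)-2F(x).$$
Let $\|\cdot\|_{x,\mu}$ be the norm with unit ball $\{S_x\le\mu\}$. The next two propositions are proved in the appendices.

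**Proposition 4.1.** The following hold for all $x$.

**(a)** $S_x(v)\asymp F(x+v)-F(x)-\nabla F(x)\cdot v\asymp v\cdot(\nabla F(x+v)-\nabla F(x))\asymp\sum_{l=2}^q|D^lF(x)[v^l]|$.

**(b)** $cs^2S_x(v)\le S_x(sv)\le Cs^qS_x(v)$ for $s\ge1$.

**(c)** Suppose $S_x(w)\le\mu$ and $S_x(v_i)\le\mu$ for all $i$. Then
$$|(\nabla F(x+w)-\nabla F(x))\cdot v_1|\le C\mu,\qquad|D^lF(x+w)[v_1,\dots,v_l]|\le C\mu\quad(l\ge2).$$

**(d)** If in addition $|v_i|\le r$ for all $i$, then $|D^{m+1}F(x+w)[v_1,\dots,v_{m+1}]|\le C\sqrt{\mu r^q}$.

Parts (a)–(c) hold for every convex polynomial of degree at most $q$, with constants depending only on $q$.

By (a) and (c), $S_{x+w}(v)\le C(S_x(w)+S_x(v))$ and $S_z(x-z)\asymp G(x)$. Consequently,
$$G(x)=O(\mu)\quad\Longrightarrow\quad\|\cdot\|_{x,\mu}\asymp\|\cdot\|_{z,\mu}\ \text{ and }\ \|x-z\|_{z,\mu}=O(1).\tag{2}$$

**Proposition 4.2.** There are constants $C_0,c_0$ with the following property. Let $U$ be a subspace and write $\|\cdot\|=\|\cdot\|_{x,\mu}$. Suppose that:

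- $|v|\le r\|v\|$ for all $v\in U$;
- directional derivatives and gradients within distance $C_0r$ of $x$ are measured with error at most $\delta$;
- $\delta(r+r^q)\le c_0\mu$.

Then a routine $\mathrm{Round}(U,x,\mu)$ uses $O(d^2\log d)$ evaluations to find a basis $(v_i)$ of $U$ and vectors $g_i\in\mathbb R^d$ with
$$g_i\cdot v_l=\mu\mathbf 1\{i=l\},\qquad\|v_i\|\le C,\qquad|g_i\cdot w|\le C\mu\|w\|+2\delta|w|\quad(w\in\mathbb R^d).$$
In particular, every $v\in U$ satisfies
$$\max_i|g_i\cdot v|\le C\mu\|v\|,\qquad\|v\|\le C\mu^{-1}\sum_i|g_i\cdot v|.\tag{3}$$
The same holds with $F+\mu|\cdot|^2$ in place of $F$, in which case one may take $r=1$.

The guarantee for the bootstrapping stage is proved in Section 4.3.

**Proposition 4.3.** There is a procedure that uses $O(d^m)$ evaluations and produces at most $d+1$ points. For every realization of the noise, one of these points satisfies $G\le(d^dZ)^C$.

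### 4.2 The Last Two Stages

*Proof of Theorem 3.1 given Proposition 4.3.* Evaluate each bootstrapping point once, and let $x_{\rm B}$ have the smallest observed value. By (1), we always have
$$f(x_{\rm B})-f^*\le(d^dZ)^C.\tag{4}$$
Put $Z_0=1+K\sqrt{d\log T}$ for a large constant $K$, and let $\mathcal E=\{Z\le Z_0\}$. Then $\mathbb P(\mathcal E^c)\le2T^{1-K^2d/2}$. Until we take expectations, all estimates are made on $\mathcal E$.

**The cutting-plane stage.** By (1), (4) and strong convexity, $|x_{\rm B}|$, $G(x_{\rm B})$ and the measurement errors near $x_{\rm B}$ are at most $(d^dZ_0)^C$. Let $\mu_1$ be a sufficiently large constant power of $d^dZ_0$. Apply $\mathrm{Round}(\mathbb R^d,x_{\rm B},\mu_1)$ to $F+\mu_1|\cdot|^2$, and set
$$\mathcal K=\{y\in\mathbb B_R:\ |g_i\cdot(y-x_{\rm B})|\le\mu_1^2\text{ for all }i\}.$$
We have $\|x^*-x_{\rm B}\|\le C(1+|x_{\rm B}|)^2$. By (3), $x^*$ satisfies the linear constraints strictly, and $\|y-x_{\rm B}\|\le Cd\mu_1$ on $\mathcal K$. Since $G(x+v)\le2G(x)+S_x(v)$, part (b) gives $f-f^*\le\mu_1^C$ on $\mathcal K$.

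Run the center-of-gravity method on $\mathcal K$ with measured gradients. These differ from $\nabla f$ by at most $C\sqrt d\,Z_0$. Each cut retains at most a fraction $1-1/e$ of the volume (Grünbaum, 1960). After $O(d\log\mu_1)$ cuts, some point $y$ of $x^*+\mu_1^{-C}(\mathcal K-x^*)$ has therefore been removed. At the center $y'$ that removed it, the measured gradient satisfies $\hat g\cdot(y-y')\ge0$, so
$$f(y')\le f(y)+C\sqrt d\,Z_0\le f^*+1+C\sqrt d\,Z_0 .$$
The same bound holds if a measured gradient vanishes, in which case we stop early.

Let $\bar x\in\mathbb B_R$ be the center with the smallest observed value. Then $f(\bar x)-f^*\le C\sqrt d\,Z_0$. The evaluations used so far number $O(d^m+d^3\log T)$, which is at most $T/2$.

**The final stage.** We use the gradient estimator of Loginov et al. (2026, Section 4). It draws a uniformly random orthonormal basis. Along each basis vector it applies a fixed symmetric difference rule of radius $h$, exact on polynomials of degree $k-1$. Take
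$$h=(d^{2+\tau}/T)^{1/(2k)},$$
which is at most $1$ because $2+\tau\le m$.

Write the error of the estimator as $e=b+\zeta$, where $b$ is its conditional mean. Their Proposition 1 gives $|b|\le Cd^{-\tau/2}h^{k-1}$ under (A1), regardless of the size of the Hessian. Taylor's theorem along each line gives $\mathbb E|\zeta|^2\le Cd/h^2$ and $|e|\le C\sqrt d\,Z/h$.

Choose $\mu=C\sqrt d\,Z_0/h$ large enough that $f(\bar x)-f^*\le\mu$, $2R|e|\le\mu$ and $Z_0\le\mu$, and that $\mathrm{Round}(\mathbb R^d,\bar x,\mu)$ applies to $F+\mu|\cdot|^2$. Run this routine, and let $\|\cdot\|$ be its norm.

By (1) and (2), every $y\in\mathbb B_R$ with $f(y)\le f^*+2\mu$ has $\|y-\bar x\|\le C_1$. Define
$$\mathcal D=\{y\in\mathbb B_R:\ \max_i|g_i\cdot(y-\bar x)|\le C\mu\},\qquad Q=\frac{Cd}{\mu}\sum_ig_ig_i^\top .$$
For suitable constants, (3) and (c) give the following three properties:

- $\mathcal D$ contains $x^*$ and has $\|\cdot\|$-diameter $O(d)$.
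- $\nabla^2f(y)\preceq Q$ whenever $\|y-\bar x\|\le C_1+1$.
- $(x^*-\bar x)^\top Q(x^*-\bar x)\le C\mu d^2$.

Let $W_t=t(t+1)/2$ and $t_0=\lceil C_2d\rceil$, with $C_2$ large. Start from $u_{t_0}=y_{t_0}=\bar x$ and
$$\psi_{t_0}(u)=W_{t_0}\Big(f(\bar x)+\tfrac M4|u-\bar x|^2\Big)+(u-\bar x)^\top Q(u-\bar x).$$
Then $\psi_{t_0}(x^*)\le W_{t_0}(f^*+2\mu)$. Perform $n\asymp T/d$ steps, in which $\hat g_t$ is the gradient estimate at $p_t$:
$$\begin{aligned}
p_t&=(W_{t-1}y_{t-1}+tu_{t-1})/W_t,\\
\psi_t(u)&=\psi_{t-1}(u)+t\Big(f(p_t)+\hat g_t\cdot(u-p_t)+\tfrac M4|u-p_t|^2\Big),\\
u_t&=\arg\min_{\mathcal D}\psi_t,\qquad y_t=(W_{t-1}y_{t-1}+tu_t)/W_t .
\end{aligned}$$
The unknown values of $f$ are additive constants and do not affect the iterates.

Put $\Delta_t=u_t-u_{t-1}$. Optimality of $u_{t-1}$ gives
$$\psi_{t-1}(u_t)\ge\psi_{t-1}(u_{t-1})+\Delta_t^\top Q\Delta_t+\tfrac M4W_{t-1}|\Delta_t|^2.$$
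Suppose inductively that $f(y_{t-1})\le f^*+2\mu$. Both $p_t$ and $y_t$ are within $\|\cdot\|$-distance $Cd/t_0\le1$ of $y_{t-1}$, so $\nabla^2f\preceq Q$ between them. With convexity, this yields
$$W_tf(y_t)\le W_{t-1}f(y_{t-1})+t\big(f(p_t)+\nabla f(p_t)\cdot(u_t-p_t)\big)+\Delta_t^\top Q\Delta_t .$$

Sum these inequalities, and bound $\psi_t(u_t)\le\psi_t(x^*)$ by strong convexity. Using $|u_i-p_i|^2+|x^*-p_i|^2\ge\frac12|x^*-u_i|^2$ and $W_{i-1}\ge i^2/4$, we obtain
$$W_t(f(y_t)-f^*)\le2\mu W_{t_0}+\sum_{i=t_0+1}^t\Big(i\,e_i\cdot(x^*-u_i)-\frac{Mi}8|x^*-u_i|^2-\frac{Mi^2}{16}|\Delta_i|^2\Big).$$
Since $2R|e_i|\le\mu$, this proves $f(y_t)\le f^*+2\mu$ and closes the induction. By Young's inequality, each summand is also at most
$$\frac{2i|b_i|^2}M+\frac{4|\zeta_i|^2}M+i\,\zeta_i\cdot(x^*-u_{i-1}).\tag{5}$$

**Taking expectations.** Outside $\mathcal E$, a routine may be undefined or exceed its budget. In that case we run the final stage with $\bar x=0$, $\mathcal D=\mathbb B_R$ and $Q=I$. The last terms in (5) are then always martingale differences. By Cauchy–Schwarz, their sum restricted to $\mathcal E$ has expectation at most $CW_t(\sqrt d/h)\,\mathbb P(\mathcal E^c)^{1/2}$. Hence the last iterate $y$ satisfies
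$$\mathbb E[(f(y)-f^*)\mathbf 1_{\mathcal E}]\le C\Big(\frac{\mu d^4}{T^2}+d^{-\tau}h^{2k-2}+\frac{d^2}{Th^2}+\frac1T\Big).$$
The two middle terms equal $(d^\alpha/T)^{(k-1)/k}$. The first is at most a constant times the third, because $d^3\sqrt{\log T}=O(T)$.

Finally, evaluate $y$ once. Return it unless its observed value exceeds that of $x_{\rm B}$ by more than $4\mu$, and otherwise return $x_{\rm B}$. On $\mathcal E$ we return $y$. By (4), the regret is always at most $(d^dZ)^C+4\mu$, whose $L^2$ norm is $O(T^{Cd})$. For large $K$, the event $\mathcal E^c$ therefore contributes $O(1/T)$. ∎

### 4.3 Proof of Proposition 4.3

Let $a$ be a large constant and put $\Gamma=a^d$. Every tensor measured at a point of norm $O(\Gamma)$ has operator-norm error at most $\delta=Cd^qZ\Gamma^q$. Choose $\Lambda=(d^dZ)^C$ so that, for a sufficiently large constant $C'$,
$$\lambda^{1/(2q)}\ge C'd^{2q+ad}\delta\Gamma\qquad\text{for all }\lambda\ge\Lambda-2.\tag{6}$$
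The procedure does not use $Z$, $\delta$ or $\Lambda$. The constants $C$ in the induction below do not depend on $a$ or $j$.

The procedure produces points $z_0,z_1,\dots$, and stops if a step is undefined or exceeds its budget. Suppose, for a contradiction, that every point produced has $G(z_j)>\Lambda$. We show that the procedure then reaches $z_d$ and that $G(z_d)\le2$.

**Invariants.** We maintain a subspace $U_j$ of dimension $j$, a point $z_j\in U_j$, a nonincreasing level $\lambda_j$, and a homogeneous polynomial $B_j$ of degree $m$ on $U_j$. With $\theta_j=(\Gamma^q/\lambda_j)^{1/2}$, they satisfy:

- **(I1)** $G(z_j)-2\le\min_{U_j}G\le\lambda_j$.
- **(I2)** $|\Pi_{U_j}w|\le a^j$ for every $w\in\mathbb R^d$ with $S_z(w)\le\lambda_j$.
- **(I3)** $|B_j(v)-D^mF(z)[v^m]|\le d^{aj}\theta_j\lambda_j$ for every $v\in U_j$ with $S_z(v)\le\lambda_j$.

Start with $U_0=\{0\}$, $z_0=0$, $B_0=0$ and $\lambda_0=\infty$. All assertions about vectors in $U_0$ are trivial.

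**Consequences of the invariants.** Let $j\ge1$. By (I1), $\lambda_j\ge\Lambda-2$. Fix $x$ with $G(x)\le3\lambda_j$. If $x\in U_j$, then (2) and (I2) give $|x|\le Ca^j$.

For $1\le\mu\le\lambda_j$, part (b) gives $\|v\|_{x,\lambda_j}\le C(\mu/\lambda_j)^{1/q}\|v\|_{x,\mu}$. Hence
$$|v|\le r\|v\|_{x,\mu}\ \text{ on }U_j,\qquad r=C(\theta_j^2\mu)^{1/q},\qquad r+r^q\le C\theta_j^{2/q}\mu.\tag{7}$$
Note that $\theta_j^{2/q}=\Gamma\lambda_j^{-1/q}$. So when $|x|=O(\Gamma)$, (6) allows us to run Round at $(x,\mu)$ on any subspace of $U_j$. These facts use only (I2) and $\lambda_j\ge\Lambda-2$.

If $|x|=O(\Gamma)$, we also have
$$|B_j(v)-D^mF(x)[v^m]|\le Cd^{aj}\theta_jS_x(v)\qquad(v\in U_j,\ S_x(v)\le\lambda_j).\tag{8}$$
To prove this, first take $S_x(v)=\lambda_j$. Both $v$ and $x-z$ have length $O(\Gamma)$. Integrating (d) from $z$ to $x$ gives
$$|D^mF(x)[v^m]-D^mF(z)[v^m]|\le C\theta_j\lambda_j,\tag{9}$$
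and (I3) gives (8) for this $v$. The terms of degrees $m+1$ and $m+2$ in (a) are $O(\theta_j\lambda_j)$, so the terms of degree at most $m$ sum to at least $c\lambda_j$. Thus $S_x(sv)\ge cs^m\lambda_j$ for $0\le s\le1$, and (8) follows by homogeneity.

**Step 1: a new direction.** Put $x=z_j$. Run $\mathrm{Round}(U_j,x,1)$, measure the gradient $\hat g$ at $x$, and set
$$\tilde g=\hat g-\sum_i(\hat g\cdot v_i)g_i .$$
This vector is orthogonal to $U_j$.

Since $F(x\pm v_i)\ge F(x)-2$ and $S_x(v_i)\le C$, we have $|\nabla F(x)\cdot v_i|\le C$. By (6) and (7), also $|\hat g\cdot v_i|\le C$. For every $w$, part (b) gives $\|w\|_{x,1}\le C(1+\sqrt{S_x(w)})$, and strong convexity gives $M|w|^2\le S_x(w)$. Proposition 4.2 therefore yields
$$|(\tilde g-\nabla F(x))\cdot w|\le Cd\delta\big(1+\sqrt{S_x(w)}\big)\qquad(w\in\mathbb R^d).\tag{10}$$

Take $w=x-z$. Then $S_x(w)\le CG(x)$ and $\nabla F(x)\cdot w\ge G(x)>\Lambda$, so $\tilde g\cdot w\ge G(x)/2$. As $|w|\le Ca^j$, we conclude that $G(x)\le C_3a^j|\tilde g|$ for a constant $C_3$. Define
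$$U_{j+1}=U_j\oplus\mathbb R\tilde g,\qquad\lambda_{j+1}=\min\{\lambda_j,\ C_3a^j|\tilde g|\}.$$
Write $U,\lambda,\theta$ for the objects with index $j+1$. We have $\lambda\ge\min_{U_j}G\ge G(z_j)-2$. Hence $\lambda\ge\Lambda-2$ and $G(z_j)\le2\lambda$.

If $S_z(w)\le\lambda$, then (c) at $z$ gives $|\nabla F(x)\cdot w|\le C\lambda$. By (10), $|\tilde g\cdot w|\le C\lambda\le Ca^j|\tilde g|$. Together with (I2) for $j$, this proves (I2) for $j+1$ when $a$ is large.

**Step 2: extending the derivative of order $m$.** Let $x\in U$ satisfy $G(x)\le3\lambda$, and let $1\le\mu\le\lambda$. Run $\mathrm{Round}(U_j,x,\mu)$. The map
$$\pi v=\mu^{-1}\sum_i(g_i\cdot v)v_i$$
projects $U$ onto $U_j$. Let $e$ be a unit vector spanning its kernel. We have
$$D^mF(x)[v^m]=D^mF(x)[(\pi v)^m]+\sum_{i=0}^{m-1}D^mF(x)[v-\pi v,\ v^i,\ (\pi v)^{m-1-i}].$$
The sum involves only the tensor $D^mF(x)[e,\cdot]$, which we measure with $O(d^{m-1})$ evaluations. Define $B^{x,\mu}(v)$ by substituting this measurement in the sum and $B_j(\pi v)$ for the first term.

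Let $v\in U$ with $\|v\|_{x,\mu}\le1$, and let $r$ be as in (7) for index $j+1$. Proposition 4.2 gives $\|\pi v\|_{x,\mu}\le Cd$, and hence $|\pi v|\le Cdr$. By (8) and $\theta_j\le\theta$,
$$|B^{x,\mu}(v)-D^mF(x)[v^m]|\le Cd^{m+aj}\theta\mu+C\delta(dr)^m\le Cd^{m+aj}\theta\mu.\tag{11}$$
The last step uses (6) and $r^m\le C\theta^{1+2/q}\mu$, which holds because $m\ge4$.

Set $B_{j+1}=B^{z_j,\lambda}$. By (2), (11) and the argument for (9), its error in (I3) is at most $Cd^{m+aj}\theta\lambda$. For large $a$ this is at most $d^{a(j+1)}\theta\lambda$, which proves (I3).

**Step 3: minimizing over $U$.** Suppose that $x\in U$ and $F(x)\le\min_UF+2\mu$, where $1\le\mu\le\lambda$. Then $G(x)\le3\lambda$. By (a) and (c), the minimizer of $F$ on $U$ is within $\|\cdot\|_{x,\mu}$-distance $O(1)$ of $x$.

Run $\mathrm{Round}(U,x,\mu)$. By (3), the box $\{v\in U:\max_i|g_i\cdot v|\le C\mu\}$ contains the displacement to this minimizer, and $\|v\|_{x,\mu}\le Cd$ throughout the box.

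Approximate $F(x+v)-F(x)$ by its Taylor polynomial of degree $m$. Measure the derivatives of order below $m$ afresh, and use $B^{x,\mu}$ for order $m$. On the unit ball of $\|\cdot\|_{x,\mu}$ in $U$, there are three sources of error:

- The measured lower derivatives contribute $C\delta\theta^{2/q}\mu$, by (7).
- The derivative of order $m$ contributes $Cd^{m+aj}\theta\mu$, by (11).
- The omitted degrees $m+1$ and $m+2$ contribute $C\theta\mu$, by (d) and (7).

Passing to the box multiplies these bounds by at most $Cd^q$. By (6), the total error is at most $\lambda^{-1/(2q)}\mu$. Minimizing the model over the box therefore gives a point satisfying the hypothesis of this step with $\mu$ replaced by $\lambda^{-1/(2q)}\mu$.

Start from $x=z_j$ and $\mu=\lambda$. After $2q$ repetitions we reach $\mu=1$, and the resulting point $z_{j+1}$ satisfies (I1).

Each value of $j$ costs $O(d^{m-1}+d^2\log d)=O(d^{m-1})$ evaluations, for a total of $O(d^m)$. Since $U_d=\mathbb R^d$, (I1) gives $G(z_d)\le2$, which is the desired contradiction. ∎

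## 5 Proof of Theorems 3.2 and 3.3

Fix an inner product on $\mathcal P$. Let $\Omega$ be a small open ball around $|x|^2+|x|^m$. Because $m$ is even, we can choose it so that every $p\in\Omega$ is $1$-strongly convex, with minimizer $\xi(p)\in\mathbb B_R$. By the implicit function theorem, $\xi$ is real analytic, and
$$D\xi(p)\,v=-\nabla^2p(\xi(p))^{-1}\,\nabla v(\xi(p)).\tag{12}$$
Draw $p$ from the standard Gaussian distribution on $\mathcal P$.

### 5.1 Exact Minimization Requires Identification

**Proposition 5.1.** Every deterministic algorithm making $N<\dim\mathcal P$ adaptive linear measurements satisfies $\mathbb P(p\in\Omega,\ \hat x=\xi(p))=0$.

*Proof.* Let $V_n$ be the common kernel of the first $n$ measurements, and put $\Omega_n=(p+V_n)\cap\Omega$. Given the first $n$ answers, $p$ has a Gaussian density on $p+V_n$. Both $V_n$ and, for $n<N$, the next space $V_{n+1}$ are determined by these answers.

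For a subspace $V$, write $E(V,x)=\{\nabla v(x):v\in V\}$. For fixed $V$, the function $p'\mapsto\dim E(V,\xi(p'))$ is the rank of a matrix that is analytic on the convex set $\Omega_n$. It attains its maximum on a relatively open set of full measure. Thus, almost surely on $\{p\in\Omega\}$, the following holds for every $n$:

> $(*)$ For $V=V_n$, and for $V=V_{n+1}$ when $n<N$, the function $\dim E(V,\xi(\cdot))$ is constant near $p$ in $\Omega_n$.

Fix such a $p$. Put $x^*=\xi(p)$, $H=\nabla^2p(x^*)$ and $r_n=\dim E(V_n,x^*)$.

By (12), $(*)$ and the constant rank theorem, $\xi$ maps small neighbourhoods of $p$ in $\Omega_n$ onto neighbourhoods of $x^*$ in a submanifold $X_n$. This manifold has dimension $r_n$ and tangent space $H^{-1}E(V_n,x^*)$ at $x^*$. Near $x^*$ we have
$$X_0\supseteq X_1\supseteq\dots\supseteq X_N .$$
Moreover, $X_0$ is open because $\mathcal P$ contains the linear functions.

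**Claim.** If $v\in V_{n+1}$ is constant on $X_{n+1}$ near $x^*$, then it is constant on $X_n$ near $x^*$.

Let $r=r_{n+1}$. Choose $v_1,\dots,v_r\in V_{n+1}$ whose gradients at $x^*$ form a basis of $E(V_{n+1},x^*)$, and set $\Psi=(v_1,\dots,v_r)$. The matrix
$$\big(\nabla v_i(x^*)^\top H^{-1}\nabla v_l(x^*)\big)_{i,l}$$
is positive definite. So $\Psi$ restricts to a local diffeomorphism from $X_{n+1}$ to $\mathbb R^r$, and hence to a submersion on $X_n$.

By $(*)$, the space $E(V_{n+1},x)$ has dimension $r$ at every point near $x^*$ of the *larger* manifold $X_n$. At those points, $\nabla v$ lies in the span of $\nabla v_1,\dots,\nabla v_r$. Thus $v$ is constant on the local fibres of $\Psi|_{X_n}$, and we can write $v=\varphi\circ\Psi$ on $X_n$ near $x^*$. Since $v$ is constant on $X_{n+1}$, the function $\varphi$ is constant near $\Psi(x^*)$. When $r=0$, the same argument says directly that $\nabla v$ vanishes on $X_n$. This proves the claim.

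Suppose $r_N=0$. Then $X_N$ is a point, so every $v\in V_N$ is constant on it. Applying the claim for $n=N-1,\dots,0$ shows that $v$ is constant on an open set. As $v(0)=0$, it is the zero polynomial. This contradicts $\dim V_N\ge\dim\mathcal P-N>0$.

Hence $r_N\ge1$, and $\xi$ is a nonconstant analytic map on $\Omega_N$. Each of its level sets has measure zero. The output is determined by the answers, so it equals $\xi(p)$ with conditional probability zero. ∎

### 5.2 From Exact Minimization to Simple Regret

*Proof of Theorem 3.3.* Proposition 5.1 gives each algorithm a positive error. To obtain a uniform bound, we show that a best algorithm exists.

Let $\chi:\mathcal P\to[0,1]$ be continuous and positive exactly on $\Omega$. The loss
$$\ell(p,x)=\chi(p)\min\{1,|x-\xi(p)|^2\},$$
extended by zero outside $\Omega$, is bounded and continuous. We may restrict outputs to $\mathbb B_R$, since projection does not increase the loss. We may also assume that the algorithm makes exactly $N=\dim\mathcal P-1$ linearly independent measurements.

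The state of the algorithm is then a pair $(V,b)$, where $V$ is the current kernel and $b=\Pi_{V^\perp}p$. The next measurement is equivalent to $\langle u,p\rangle$ for a unit vector $u\in V$. With $g$ standard Gaussian in $\mathcal P$ and $\eta\sim N(0,1)$, the optimal Bayes risks satisfy
$$J_N(V,b)=\min_{x\in\mathbb B_R}\mathbb E\,\ell(b+\Pi_Vg,x),\qquad J_n(V,b)=\min_{u\in V,\ |u|=1}\mathbb E\,J_{n+1}(V\cap u^\perp,\ b+\eta u).$$

The sets over which we minimize are compact and vary continuously with $V$. By backward induction, each $J_n$ is bounded and continuous, and the minimizers can be selected measurably. A deterministic algorithm therefore attains $\gamma=J_0(\mathcal P,0)$, and randomization cannot do better. Proposition 5.1 gives $\gamma>0$. Since $\chi\le\mathbf 1_\Omega$, the Gaussian distribution conditioned on $\Omega$ has the required property. ∎

*Proof of Theorem 3.2.* Fix an algorithm with $T\le\binom{d+m}m-1=\dim\mathcal P$ evaluations. We may assume $T\ge1$. Fix $L\ge M$, and run the algorithm on
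$$f=Lp+s,$$
where $p$ is drawn as in Theorem 3.3 and $s$ is independent and uniform on $[-B,B]$. Since $m\le k-1$, the tensor $D^{k-1}f$ is constant. Hence $f\in\mathcal F_k(\rho,M,R)$.

The first query $x_1$ is independent of $f$. Replace its exact value $Y=Lp(x_1)+s$ by an independent uniform variable on $[-B,B]$. This changes the joint law of $p$, $Y$ and the random seed by at most
$$\mathbb E\min\{1,L|p(x_1)|/(2B)\}$$
in total variation, which tends to zero as $B\to\infty$.

The later exact values are $Y+L(p(x_t)-p(x_1))$, and the noise can be simulated. After the replacement, the whole run therefore uses only $T-1<\dim\mathcal P$ linear measurements of $p$. For large $B$, Theorem 3.3 and $L$-strong convexity give
$$\mathbb E[f(\hat x)-f^*]\ge L\gamma/4 .$$
Since $L$ is arbitrary, $\mathfrak R_k(T)=\infty$.

For odd $k$ we have $m=k-1$. Query $\binom{d+m}m$ points of $\mathbb B_R$ that determine polynomials of degree $m$, and interpolate the answers. Interpolation reproduces the Taylor polynomial, so the interpolant differs from $f$ by at most $C_dZ$ on $\mathbb B_R$, where $C_d$ may depend on $d$. Its minimizer over $\mathbb B_R$ has expected regret at most $2C_d\,\mathbb EZ<\infty$. ∎

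## 6 Conclusion and Future Work

The Lipschitz gradient condition, which Yu et al. removed for $k=3$, can be removed at every order at an additive cost of $\Theta(d^{2\lceil k/2\rceil-2})$ evaluations. At fixed accuracy, this cost dominates the statistical cost in high dimension.

Three questions remain open. For even $k$, we have determined the threshold for finite regret only up to a constant factor. Our lower bound does not quantify how large the Hessian must be before the obstruction appears. Finally, our bootstrapping stage minimizes polynomial models that need not be convex, and we do not know whether the same sample complexity can be achieved efficiently.

## Appendix A: Proof of Proposition 4.1

Put $\phi(v)=F(x+v)-F(x)-\nabla F(x)\cdot v$. Then $\phi\ge0$ and $S_x(v)=\phi(v)+\phi(-v)$.

**(a) and (b).** The polynomial $s\mapsto\phi(sv)$ starts at zero and is nondecreasing on $[0,1]$, so its supremum norm there is $\phi(v)$. By equivalence of norms on univariate polynomials of degree at most $q$,
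$$\phi(v)\asymp\sum_{l=2}^q|D^lF(x)[v^l]|.$$
The right side is unchanged when $v$ is replaced by $-v$, so it is also comparable to $S_x(v)$. The derivative at $s=1$ is at least $\phi(v)$ by convexity, and at most $C\phi(v)$ by the coefficient bound. This proves (a). Part (b) follows from the last expression in (a).

**(c).** The polynomial $t\mapsto\phi(t_0w+t_1v_1+\dots+t_lv_l)$ takes values in $[0,\mu]$ on the unit $\ell_1$ ball, because $S_x$ is even and convex. For $l\le q$ it has at most $q+1$ variables, so all its coefficients are $O(\mu)$. Differentiating once in each of $t_1,\dots,t_l$ at $(1,0,\dots,0)$ gives (c).

**(d).** If $r^q\ge\mu$, apply (c). Otherwise, by polarization, it suffices to bound $D^{m+1}F(y)[v^{m+1}]$ when $y=x+w$, $S_x(v)\le\mu$ and $|v|\le r$. Write
$$F(y+sv)-F(y)-s\nabla F(y)\cdot v=\sum_{l=2}^qc_ls^l\ge0 .$$
Here $|c_l|\le C\mu$ by (c), and $c_q=\rho|v|^q$. Using both signs of $s$, we obtain
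$$|c_{m+1}|\le C\mu/s+\rho r^qs\qquad(s\ge1).$$
Taking $s=\sqrt{\mu/r^q}$ completes the proof. ∎

## Appendix B: Proof of Proposition 4.2

**Estimating a norm.** Given a nonzero $v\in U$, put $e=v/|v|$. Measure $D^lF(x)[e^l]$ for $2\le l\le q$, obtaining numbers $\hat c_l$, and solve
$$\sum_l|\hat c_l|s^l=\mu$$
for $s>0$. By Proposition 4.1(a), the corresponding exact sum is at most $\mu/2$ when $\|se\|$ is a small constant. It is at least $2\mu$ when $\|se\|=C_0$, for large $C_0$. Throughout this range $s\le C_0r$, so the error in the sum is at most $C\delta(r+r^q)<\mu/2$. The solution therefore satisfies $\|se\|\asymp1$. This determines $\|v\|$ up to a constant factor with $O(1)$ evaluations.

**Estimating a supporting functional.** With $O(d)$ further evaluations, measure $\nabla F(x+se)-\nabla F(x)$, and call the result $g(v)$. For small $c_0$, Proposition 4.1(a)–(c) gives
$$g(v)\cdot v\ge c\mu\|v\|,\qquad|g(v)\cdot w|\le C\mu\|w\|+2\delta|w|\quad(w\in\mathbb R^d).$$
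For $w\in U$, the last term can be absorbed into $C\mu\|w\|$.

**Building the basis.** Let $j=\dim U$. For $i=1,\dots,j$, choose a nonzero $u_i\in U$ orthogonal to $g_1,\dots,g_{i-1}$, and set $g_i=g(u_i)$. For the analysis, normalize $\|u_i\|=1$. The matrix $(g_i\cdot u_l)$ is triangular, with determinant at least $(c\mu)^j$. By Hadamard's inequality, its determinant is at most $(C\mu\sqrt d)^j$ in absolute value for any vectors $g_i$ produced as above.

Now compute the basis $(v_l)$ of $U$ with $g_i\cdot v_l=\mu\mathbf 1\{i=l\}$, and estimate every $\|v_i\|$. If one of these estimates exceeds a large constant, replace that $g_i$ by $g(v_i)$ and repeat. The replacement multiplies the determinant by $g(v_i)\cdot v_i/\mu\ge2$. There are therefore $O(d\log d)$ repetitions, each costing $O(d)$ evaluations. On termination, $\|v_i\|\le C$ for all $i$.

Inequality (3) follows from $v=\mu^{-1}\sum_i(g_i\cdot v)v_i$. The proof used only parts (a)–(c) of Proposition 4.1, so it also applies to $F+\mu|\cdot|^2$, whose added term is known exactly. ∎
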